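# Over-fitting in parametric deconvolution: combs of false spikes and Cauchy errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Parametric deconvolution locates positive spikes through the smallest eigenvector of a Toeplitz matrix of trigonometric moments. It is run with an order $m$ larger than the number $p$ of spikes, and the false spikes are then discarded. We ask where the false spikes go and what they do to the true ones. We assume Gaussian errors, a fixed $p$, and a nonrandom order. For fixed $m>p$ and sample size $n$, the fitted location nearest to a true spike has mean squared error of exact order $n^{-3/4}$. We then let $m$ grow, with moment errors of comparable variances and spike separations at least of order $1/m$. Almost all false spikes settle on one equally spaced comb with a uniform random phase. If the true spikes are well above the noise level, their location errors are asymptotically Cauchy, and all of them are explicit functions of that one phase. For isolated spikes, the Cauchy scale exceeds the Cramér–Rao scale by a factor of order $\sqrt{\log m}$.

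**Running title: Over-fitting in parametric deconvolution**

**Key words and phrases: Cauchy distribution, false spikes, over-fitting, Pisarenko's method, random Toeplitz matrix, spike-convolution model.**

# 1 Introduction

A DNA sequencing trace is a succession of blurred peaks, one for each base. Li and Speed (2000) and Li (2001) modeled it as a positive spike train convolved with a point spread function. Their procedure, parametric deconvolution, forms a Toeplitz matrix from deconvolved trigonometric moments. It reads the spike locations from the roots of the polynomial whose coefficients are the smallest eigenvector. In signal processing this step is known as the method of Pisarenko (1973).

A distinctive feature of the procedure is that it over-fits on purpose. It fits too many spikes and deletes the extra ones afterwards. In simulations, the surviving locations were considerably more accurate than those obtained with the correct order, and Li (2001) noted that an analytical explanation was lacking. We approach this observation through the part of the output that is thrown away. Where do the false spikes go, and do they tell us anything about the errors of the true ones?

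Earlier work covers neighboring situations. For the correct order, the first-order error analysis of Pisarenko's method is found in Stoica and Nehorai (1988), and Li and Speed (2000) proved a central limit theorem in the present model. Ding, Epperly, Lin and Zhang (2024) showed that the ESPRIT algorithm, given the number of spikes and $m$ moments, attains the rate $m^{-3/2}$ up to logarithmic factors. These analyses perturb an eigenspace that is already isolated in the noiseless matrix. The over-fitted eigenvector is instead selected by the noise from a degenerate eigenspace. For pure noise, Sen and Virág (2013) found the size of the extreme eigenvalue of a random symmetric Toeplitz matrix, and left the shape of its eigenvector as a conjecture. Bessis and Perotti (2009) observed numerically, for a different algorithm, that spurious Padé poles approach roots of unity.

In this paper we answer the question for Gaussian errors, a fixed number of spikes, and a nonrandom order. With a fixed order, a false spike occasionally comes very close to a true one, and the mean squared error deteriorates from $n^{-1}$ to $n^{-3/4}$. With a growing order, under the two conditions of Subsection 3.2, the false spikes form a comb that keeps a single phase around the whole circle. The error of a strong, isolated spike is then, to first order, proportional to the tangent of its phase relative to the comb. So over-fitting greatly reduces the typical error, but the limit law has no mean, and distant spikes have completely dependent errors.

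Section 2 sets up the model. Section 3 states the results, gives the argument that produces the comb, and discusses examples. The remaining proofs are in Section 4.

# 2 The over-fitted model

## 2.1 Trigonometric moments

In the spike-convolution model we observe
$$z(t_l)=A_0+\sum_{j=1}^p A_j\,w\{(t_l-\tau_j)/\lambda\}+\epsilon_l$$
at $n$ equally spaced points of $[-\pi,\pi)$. The heights $A_j$ are positive, the locations $\tau_j$ are distinct, and the peaks are supported inside the interval. The point spread function $w\in C^2$ and the width $\lambda$ are known. We take the $\epsilon_l$ to be independent $N(0,\sigma^2)$.

Let $\hat w_k$ be the Fourier coefficients of $w(\cdot/\lambda)$, with $\hat w_0>0$ and $\hat w_k\ne0$ for $|k|\le m<n/2$. Multiplying the $k$th empirical moment by $\hat w_0/\hat w_k$ gives, apart from a nonrandom quadrature error,
$$\hat g_k=A_0 1_{\{k=0\}}+\sum_{j=1}^p a_je^{ik\tau_j}+\varepsilon s_k\zeta_k,\qquad |k|\le m. \tag{1}$$
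Here $a_j=\hat w_0A_j$, $\varepsilon=\sigma/\sqrt n$, and $s_k=s_{-k}=|\hat w_0/\hat w_k|$. Also $\zeta_{-k}=\bar\zeta_k$, and
$$\zeta=(\zeta_0,\ \sqrt2\,\mathrm{Re}\,\zeta_k,\ \sqrt2\,\mathrm{Im}\,\zeta_k)_{1\le k\le m}$$
is a standard normal vector in $\mathbb R^{2m+1}$.

We take (1) as our model, with arbitrary positive $a_j$ and $s_k=s_{-k}$. For fixed parameters the quadrature error is $O(n^{-2})$. It changes the law of the moments by $O(n^{-3/2})$ in total variation, which does not affect the risk orders below. For growing $m$, our results carry over to sampled data whenever the vector of quadrature errors has length $o(\varepsilon)$.

## 2.2 The fitted polynomial

The fit of order $m$ uses the Toeplitz matrix $\hat G=(\hat g_{k-l})_{0\le l,k\le m}$, whose size we denote by $N=m+1$. Its spectrum is almost surely simple, since the discriminant is a nonzero polynomial in the moments. Its smallest eigenvalue $\hat A_0$ estimates the baseline.

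We use Carathéodory's theorem in the following form; see Theorem 3.1 of Li (2001) and its proof. If the smallest eigenvalue of a Hermitian Toeplitz matrix of size $m+1$ is simple, then its eigenvector $\alpha$ can be taken conjugate symmetric, and $\sum_k\alpha_kz^k$ has $m$ distinct roots on the unit circle. The fitted locations are therefore the $m$ zeros, modulo $2\pi$, of the real function
$$\hat Q(t)=e^{-imt/2}\sum_{k=0}^m\alpha_ke^{ikt}.$$
We write $\hat\tau_j$ for the zero nearest to $\tau_j$. No deletion rule can retain a better one.

Let $\langle f,h\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}f\bar h$. Let $\|\cdot\|_q$ be the corresponding $L^q$ norms, with $\|\cdot\|=\|\cdot\|_2$. Let $\mathcal H$ be the $N$-dimensional space of real trigonometric polynomials with frequencies in $I=\{-m/2,-m/2+1,\dots,m/2\}$, and let $\Pi$ be the projection onto these frequencies. Evaluation at $\tau$ is represented in $\mathcal H$ by
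$$D_\tau(t)=\frac{\sin\{N(t-\tau)/2\}}{\sin\{(t-\tau)/2\}},\qquad \|D_\tau\|^2=N.$$
Define the stationary Gaussian process $\xi(t)=\sum_{|k|\le m}s_k\zeta_ke^{-ikt}$ and the following operators on $\mathcal H$:
$$Sf=\sum_ja_jf(\tau_j)D_{\tau_j},\qquad Kf=\Pi(\xi f),\qquad T=S/\varepsilon+K.$$
In the Fourier basis, $A_0+\varepsilon T$ has matrix $\hat G$. Thus $\hat Q$ is the smallest eigenfunction of $T$.

The letters $c,C$ denote positive constants that may change from line to line. The notation $\asymp$ means that a ratio lies between two such constants.

# 3 False spikes and location errors

## 3.1 Over-fitting with a fixed order

When $m=p$, the fitted parameters are smooth functions of the moments near the true values. Hence $|\hat\tau_j-\tau_j|\le C\varepsilon|\zeta|$, and the mean squared error is $O(\varepsilon^2)$. One extra spike is enough to change the rate.

**Theorem 3.1** *Fix $m>p\ge1$ and all the parameters in (1) except $\varepsilon$. For each $j$ and all sufficiently small $\varepsilon$,*
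$$P(|\hat\tau_j-\tau_j|>x)\le C\,\frac{\varepsilon}{x}\min\Big(1,\frac{\varepsilon}{x^2}\Big)\qquad (x>0),$$
$$P(|\hat\tau_j-\tau_j|>x)\ge c\,\frac{\varepsilon}{x}\qquad(\varepsilon\le x\le c\sqrt\varepsilon).$$
*Consequently $E|\hat\tau_j-\tau_j|\asymp\varepsilon\log(1/\varepsilon)$ and $E(\hat\tau_j-\tau_j)^2\asymp\varepsilon^{3/2}$.*

The estimate is still $\sqrt n$-consistent, but its mean squared error has order $n^{-3/4}$. The lower bound comes from samples in which $\hat Q$ nearly has a double zero at $\tau_j$.

## 3.2 Over-fitting with a growing order

Now let $N\to\infty$ and put $L=\log N$. The quantities $\varepsilon,a_j,\tau_j,s_k$ may all depend on $N$. We assume the following.

1. The $s_k$ lie between two fixed positive constants.
2. The number $p\ge0$ is fixed, the $\tau_j$ lie in a fixed compact subinterval of $(-\pi,\pi)$, and $N|\tau_j-\tau_k|\ge\Delta$ for $j\ne k$ and some fixed $\Delta>0$.

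Condition 1 holds if $\lambda m\le\beta$, where the Fourier transform of $w$ has no zero in $[-\beta,\beta]$. The limit thus describes a window that is long compared with one peak. Condition 2 allows runs of overlapping peaks.

We start with the noise alone. Let $-\mu$ be the smallest eigenvalue of $K$, let $\phi$ be its unit eigenfunction, and put
$$\kappa_N^2=N^{-1}\max\{\mathrm{Var}\langle\xi,f^2\rangle:\ f\in\mathcal H,\ \|f\|=1\}.$$

**Proposition 3.1** *Under Condition 1, $\kappa_N\asymp1$ and $\mu/(\kappa_N\sqrt{2NL})\to1$ in probability. With probability tending to one, every other eigenvalue of $K$ is at least $-\mu+\mu/L^2$.*

The first assertion is a weighted Hermitian version of the theorem of Sen and Virág (2013), whose constant for real symmetric matrices with unit weights is $0.8288\ldots$. The gap assertion lets us determine $\phi$ near any prescribed point. We do so in the rescaled variable $x=Nt/2$.

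**Lemma 3.1** *Under Condition 1 there are random variables $\rho\neq0$, $t_0$ and $\Theta$, not depending on the signal, with the following properties. The variable $t_0$ is uniform on the circle and $\Theta$ is uniform on $[0,\pi)$. Put $\omega(t)=1/\sin\{(t-t_0)/2\}$. For every nonrandom real sequence $t_N$ and every fixed $R$,*
$$\phi(2x/N)=\rho\,\omega(t_N)\{\sin(x-\Theta)+O_P(L^{-1/2})\}$$
*uniformly over complex $x$ with $|x-Nt_N/2|\le R$.*

The same phase $\Theta$ serves at all points. This is the source of the comb, so we prove the lemma here.

Let $\mathcal H',\Pi',K'$ be defined like $\mathcal H,\Pi,K$, with frequencies $-(m-1)/2,\dots,(m-1)/2$ and the same $\xi$. Let $\psi$ be the smallest eigenfunction of $K'$. The matrix of $K'$ is a principal submatrix of that of $K$. By interlacing and Proposition 3.1, with probability tending to one,
$$K'+\mu\ge\mu/L^2\quad\text{on }\psi^\perp. \tag{2}$$

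Choose $t_0$ so that $\Phi(t)=\phi(t)\sin\{(t-t_0)/2\}$ is orthogonal to $\psi$. The inner product is a linear combination of $\cos(t_0/2)$ and $\sin(t_0/2)$. So $t_0$ is unique modulo $2\pi$ unless every value works, in which case we draw it uniformly. Since $\phi$ has $m$ zeros, its extreme coefficients do not vanish. Therefore
$$\Phi=\rho\,(y+h),\qquad y(t)=\sin(Nt/2-\Theta),\qquad h\in\mathcal H',\quad h\perp\psi,$$
with $\rho\ne0$ and $\Theta\in[0,\pi)$.

Translating $\xi$ by $u$ preserves its law. It translates $t_0$ and $|h|$ by $u$, and adds $Nu/2$ to $\Theta$ modulo $\pi$. Hence $t_0$ and $\Theta$ are uniform, and $|h|$ is stationary.

If $f\in\mathcal H'$, then $f(t)\sin\{(t-t_0)/2\}$ belongs to $\mathcal H$. The eigenvalue equation for $\phi$ gives $\langle(\xi+\mu)\Phi,f\rangle=0$. Since $y\perp\mathcal H'$, this says
$$(K'+\mu)h=-r,\qquad r=\Pi'(\xi y).$$
Let $\nu$ be an eigenvalue of $K'$ on $\psi^\perp$. Using (2) when $|\nu|>\mu/2$, we find
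$$(\nu+\mu)^{-1}\le 2/\mu+16L^2\nu^4/\mu^5.$$
By M. Riesz's theorem, $\Pi'$ is bounded on $L^q$ uniformly in $N$, for each $1<q<\infty$. Hölder's inequality, with the successive exponents $10,\,5,\,10/3,\,5/2,\,2$, then gives
$$\|K'^4r\|\le C\|\xi\|_{10}^5=O_P(N^{5/2}).$$
Also $\|r\|=O_P(N^{1/2})$. As $\mu$ has order $\sqrt{NL}$,
$$\|h\|\le 2\|r\|/\mu+16L^2\|K'^4r\|/\mu^5=O_P(L^{-1/2}).$$

Finally, let $h^*(t)=\sup|h(t+z)|$ over complex $|z|\le2R/N$. Taylor's series and $\|h^{(k)}\|\le(N/2)^k\|h\|$ show that $\|h^*\|\le e^R\|h\|$. By stationarity, $E\{h^*(t_N)^2/\|h\|^2\}\le e^{2R}$, with $0/0=0$. Thus $h^*(t_N)=O_P(L^{-1/2})$. Since $t_0$ is uniform, $\omega(t)/\omega(t_N)=1+O_P(1/N)$ on the same disc. The lemma follows.

Now we put the spikes back. Write $\operatorname{sinc}x=(\sin x)/x$, and define
$$x_j=\frac{N\tau_j}{2},\qquad b_j=\frac{a_jN}{\varepsilon\mu},\qquad \Gamma=\big(\operatorname{sinc}(x_j-x_k)\big)_{j,k},\qquad B=\mathrm{diag}(b_j).$$
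The number $b_j$ is the signal-to-noise ratio of the $j$th spike.

**Theorem 3.2** *Assume Conditions 1 and 2, with no restriction on $\varepsilon>0$ or $a_j>0$. Let $\gamma=(B^{-1}+\Gamma)^{-1}\big(\sin(x_k-\Theta)\big)_{k}$. For every nonrandom sequence $t_N\in[-\pi,\pi]$ and every fixed $R$, a suitable nonzero multiple of $\hat Q(2x/N)$ equals*
$$\sin(x-\Theta)-\sum_{j=1}^p\gamma_j\operatorname{sinc}(x-x_j)+O_P(L^{-1/2}), \tag{3}$$
*uniformly over complex $x$ with $|x-Nt_N/2|\le R$.*

Locally, then, the fitted polynomial is the residual from a kernel ridge regression of one sine wave at the true locations. We call the $N$ points $2(\Theta+\pi k)/N$ of the circle the *teeth* of the comb.

**Corollary 3.1** *Under Conditions 1 and 2, for every fixed $\delta>0$, all but $o_P(N)$ of the fitted locations lie within $\delta/N$ of distinct teeth.*

For $p=0$, this describes the roots of the extreme eigenvector of a Gaussian Hermitian Toeplitz matrix.

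## 3.3 The errors of the true spikes

Define the nonrandom complex numbers
$$(u_j)_j=\Gamma^{-1}(e^{ix_k})_k,\qquad v_j=ie^{ix_j}-\sum_ku_k\operatorname{sinc}'(x_j-x_k).$$

**Theorem 3.3** *Assume Conditions 1 and 2, $p\geq1$, and $\min_ja_j\sqrt N/(\varepsilon\sqrt L)\to\infty$. Then $|v_j|\asymp1$, and with $b=\min_jb_j$,*
$$\hat\tau_j-\tau_j=\frac{2\varepsilon\mu}{a_jN^2}\left\{-\mathrm{Re}\,\frac{u_j}{v_j}+\frac{\cot(\arg v_j-\Theta)}{|v_j|^2}+O_P\big(L^{-1/2}+b^{-1}\big)\right\}. \tag{4}$$
*If the spikes are also isolated, meaning that $N|\tau_j-\tau_k|\to\infty$ for $j\ne k$, then*
$$\frac{a_jN^{3/2}}{2\kappa_N\,\varepsilon\sqrt{2\log N}}\,(\hat\tau_j-\tau_j)=\tan\Big(\Theta-\frac{N\tau_j}{2}\Big)+o_P(1). \tag{5}$$

Because $\Theta$ is uniform, the cotangent in (4) and the tangent in (5) are exactly standard Cauchy. All $p$ errors are driven by this single variable.

The phase can be read from a false spike, so the leading error can be subtracted. Let $\check A_0$ and $\check a_j$ be the trigonometric moment estimates of $A_0$ and $a_j$ from the fit of order $p$.

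**Corollary 3.2** *Assume Condition 1. Fix the $a_j$ and the distinct $\tau_j\in(-\pi,\pi)$, and let $\varepsilon=O(L^{-1/2})$. Let $\theta$ be the fitted location nearest to a fixed point that is not a true spike. Then*
$$\tilde\tau_j=\hat\tau_j-\frac{2(\check A_0-\hat A_0)}{\check a_jN^2}\,\tan\frac{N(\theta-\hat\tau_j)}2$$
*satisfies $\tilde\tau_j-\tau_j=O_P(\varepsilon N^{-3/2})$.*

## 3.4 Discussion and examples

The Fisher information for $\tau_j$ in (1) is $2a_j^2\varepsilon^{-2}\sum_{k=1}^mk^2/s_k^2$. Under Condition 1, the Cramér–Rao scale therefore has order $\varepsilon/(a_jN^{3/2})$. In the setting of Corollary 3.2, the three estimates compare as follows.

| Estimate | Typical error |
|---|---|
| Correct order $p$ | $\varepsilon$, normal |
| Large order $m$ | $\varepsilon m^{-3/2}\sqrt{\log m}$, Cauchy |
| Large order, corrected by one false spike | $O_P(\varepsilon m^{-3/2})$ |

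The correct order uses only the first $p$ frequencies. Over-fitting gives access to the higher ones and reaches the Cramér–Rao scale up to a factor of order $\sqrt{\log m}$. This is a mechanism for the improvement reported by Li (2001).

Formula (5) has a simple interpretation. The fit lowers the baseline by about $\varepsilon\mu$, and this mass must be carried by about $N$ spikes. Suppose a tooth $t^*$ is close to $\tau_j$. Linearizing the tangent gives the error
$$\frac{\varepsilon\mu/N}{a_j}\,(t^*-\tau_j).$$
To first order, this is the shift in the center of mass when a spike of mass $a_j$ absorbs a tooth of mass $\varepsilon\mu/N$. The large errors occur when $\tau_j$ is nearly halfway between two teeth.

As an example of a run of peaks, take two strong spikes one comb spacing apart, with $x_1=0$ and $x_2=\pi$. Then $\Gamma$ is the identity, $u=(1,-1)$, and $v=(1/\pi+i,\ 1/\pi-i)$. The two expressions in braces in (4) have Cauchy limits with scale $\pi^2/(1+\pi^2)$. Their medians are $-\pi/(1+\pi^2)$ and $+\pi/(1+\pi^2)$. In median, each spike is pushed away from its neighbor. Normal confidence intervals would describe neither the center nor the tails of these errors.

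Our results concern a nonrandom order. Li and Speed choose the order from the data, and we have not analyzed the effect of that choice. We also do not treat a number of spikes growing with the window, or non-Gaussian errors.

# 4 Appendix

We use the Dudley, Slepian and Borell–TIS inequalities in their standard forms; see Adler and Taylor (2007). In particular, if $M$ is the supremum of a bounded centered Gaussian process with variances at most $v$, then $P(M>EM+x)\le e^{-x^2/(2v)}$.

**Proof of Theorem 3.1:** Normalize $\hat Q$ to the unit sphere $\mathbb S$ of $\mathcal H$, with a random sign. We first bound its density.

For $Q\in\mathbb S$, the component of $TQ$ orthogonal to $Q$ is an affine function of $\zeta$. Its linear part maps onto $Q^\perp$, because $\langle\xi,Qf\rangle$ has positive variance for every nonzero $f\in\mathcal H$. By compactness, its $m$ singular values are bounded above and below on $\mathbb S$. Let $J(Q)$ be their product.

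Let $Z_Q$ be the $(m+1)$-dimensional affine space of those $\zeta$ for which $Q$ is an eigenfunction of $T$. Let $\nu_1\le\dots\le\nu_N$ be the eigenvalues of $T$, and let $\varphi$ be the standard normal density on $\mathbb R^{2m+1}$. The Kac–Rice formula, here an instance of the coarea formula (see Azaïs and Wschebor (2009)), gives the density of $\hat Q$:
$$q(Q)=\frac1{2J(Q)}\int_{Z_Q}1_{\{TQ=\nu_1Q\}}\prod_{i=2}^N(\nu_i-\nu_1)\,\varphi(\zeta)\,d\zeta. \tag{6}$$

The operator $S$ is nonnegative of rank $p$. So $|\nu_i|\le\|K\|\le C|\zeta|$ for $i\le N-p$, and the product in (6) is at most $C\varepsilon^{-p}(1+|\zeta|)^m$. Moreover $TQ=\nu_1Q$ forces $\|SQ\|/\varepsilon\le2\|K\|\le C|\zeta|$. Thus
$$q(Q)\le C\varepsilon^{-p}\exp\{-c\,d(Q)^2/\varepsilon^2\},\qquad d(Q)=\max_k|Q(\tau_k)|. \tag{7}$$

The function $\hat Q$ is a multiple of $\prod_i\sin\{(t-\theta_i)/2\}$, where the $\theta_i$ are its zeros. If none is within $x$ of $\tau_j$, differentiation gives
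$$|\hat Q'(\tau_j)|\le Cd(\hat Q)/x,\qquad|\hat Q''(\tau_j)|\le Cd(\hat Q)/x^2.$$
The $p+2$ linear forms $Q(\tau_1),\dots,Q(\tau_p),Q'(\tau_j),Q''(\tau_j)$ are independent, since $N\ge p+2$. The part of $\mathbb S$ where these two inequalities and $d(Q)\le r$ hold therefore has area at most
$$Cr^p\,(r/x)\min(1,r/x^2).$$
To see this, bound the volume of the cone joining that part to the origin, in linear coordinates extending the $p+2$ forms. Summing (7) over the shells $(k-1)\varepsilon\le d(Q)\le k\varepsilon$ proves the upper bound.

For the lower bound, fix distinct points $\theta_1,\dots,\theta_{m-p-1}$ different from the spikes. Let $Q_*\in\mathbb S$ have a double zero at $\tau_j$, and simple zeros at these points and at the other spikes. Choose $\zeta_*$ so that the corresponding $\xi_*$ satisfies
$$\langle\xi_*,h\rangle=\tfrac12h''(\tau_j)+\sum_ih(\theta_i)$$
for all real trigonometric polynomials $h$ of degree at most $m$. Then $K_*Q_*=\frac12Q_*''(\tau_j)D_{\tau_j}\ne0$. For $f\in\ker S$,
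$$\langle K_*f,f\rangle=f'(\tau_j)^2+\sum_if(\theta_i)^2.$$
Hence the compression of $K_*$ to $\ker S$ is nonnegative, and its kernel is spanned by $Q_*$.

For a small fixed $r$, put
$$U=\{Q\in\mathbb S:\ \|Q-Q_*\|\le r,\ \|SQ/\varepsilon+K_*Q_*\|\le r\}.$$
For $Q\in U$ we have $\|(S/\varepsilon+K_*)Q\|\le Cr$. So $Z_Q$ contains a ball of radius $r$ lying within $Cr$ of $\zeta_*$. On this ball, the eigenvalue belonging to $Q$ is $O(r)$. The lowest $N-p$ eigenvalues of $T$ are within $O(r+\varepsilon)$ of those of the compression above, and the other $p$ have order $1/\varepsilon$. For small $r$ and $\varepsilon$, it follows that $Q$ is the smallest eigenfunction. Then (6) gives $q\ge c\varepsilon^{-p}$ on $U$.

On $U$ we also have $|Q(\tau_j)|\ge c_1\varepsilon$ for a constant $c_1>0$. If $|Q'(\tau_j)|\le c_1\varepsilon/(3x)$ and $x\le c\sqrt\varepsilon$, Taylor's formula excludes a zero within $x$ of $\tau_j$. The independent forms $Q(\tau_1),\dots,Q(\tau_p),Q'(\tau_j)$ vanish at $Q_*$, so they belong to a local coordinate system on $\mathbb S$ there. For $x\ge\varepsilon$, the subset of $U$ just described thus has area at least $c\varepsilon^p\cdot\varepsilon/x$. This proves the lower bound. The two moments follow by integrating the tail bounds. $\square$

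For Proposition 3.1 we need a bound on near-maximizers. The argument is of the type used by Chatterjee, Dembo and Ding (2013); see Ota (2026) for sharper results.

**Lemma 4.1** *Let $\mathcal X$ be a compact subset of a Euclidean space, let $\zeta$ be standard normal, and put $M(\zeta)=\max_{x\in\mathcal X}\zeta\cdot x$. The probability that two points of $\mathcal X$ at distance at least $r$ both satisfy $\zeta\cdot x\ge M-\delta$ is at most $4\pi\delta\,EM/r^2$.*

Let $\zeta'$ be an independent copy of $\zeta$, and let $t=2\sqrt{2\pi}\,\delta/r$. The conditional mean of $M(\zeta+t\zeta')$ given $\zeta$ is always at least $M(\zeta)$. On the event in question it is at least
$$M(\zeta)-\delta+tr/\sqrt{2\pi}=M(\zeta)+\delta.$$
Its unconditional mean is $\sqrt{1+t^2}\,EM\le(1+t^2/2)EM$. Comparing these bounds proves the lemma.

**Proof of Proposition 3.1:** For a real function $h$ with Fourier coefficients $h_k$, we have $\mathrm{Var}\langle\xi,h\rangle=\sum_{|k|\le m}s_k^2|h_k|^2$. If $\|f\|=1$, the coefficients of $f^2$ have modulus at most one. For $f=D_0/\sqrt N$ they equal $1-|k|/N$. Hence $\kappa_N\asymp1$.

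*Step 1: the lower bound on $\mu$.* Let $f$ attain $\kappa_N$, and put $X(t)=-\langle\xi,f^2(\cdot-t)\rangle$. Then $X(t)\le\mu$, and $X$ is stationary with variance $N\kappa_N^2$. By the discrete Parseval identity, its squared correlations at the $2N$ lags $\pi l/N$ have sum at most $C$.

For fixed $0<r<1$, greedy selection therefore gives at least $cr^2N$ points whose pairwise correlations are at most $r$. Slepian's comparison with equicorrelated variables gives
$$\mu\ge\{1-o_P(1)\}\,\kappa_N\sqrt{2(1-r)NL}.$$
Since $r$ is arbitrary, the lower bound follows.

*Step 2: an event of high probability.* The increment $\xi(t)-\xi(u)$ has standard deviation at most $C\sqrt N\min(1,N|t-u|)$. Dudley's bound gives, for any arc $W$,
$$E\sup_W|\xi|\le C\sqrt{N\log(2+N|W|)}. \tag{8}$$

Let $\ell=\lfloor N/L^2\rfloor$, and call an arc of length $2\pi/\ell$ a *window*. For a window $W$, the seminorm $\ell^{1/4}\|1_W\xi\|_4$ has mean at most $C\sqrt N$. Since $\|\xi\|_4\le(2N)^{1/4}\|\xi\|$, its Lipschitz constant in $\zeta$ is at most $C(\ell N)^{1/4}\le C\sqrt{N/L}$. It exceeds a sufficiently large multiple of $\sqrt N$ with probability at most $N^{-2}$.

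Partition the circle into $\ell$ windows. Any other window is covered by two of these. So, with probability tending to one,
$$c\sqrt{NL}\le\mu\le\|\xi\|_\infty\le C\sqrt{NL},\qquad \|1_W\xi\|_4^4\le CN^2/\ell\ \text{ for every window }W. \tag{9}$$
Steps 3 and 4 are deterministic consequences of (9).

*Step 3: the coefficients of $\phi$ are spread out.* Suppose the spectrum of a complex polynomial $h$ lies in $2\ell$ consecutive frequencies. After a modulation, $\|h'\|\le2\ell\|h\|$. We have
$$\sup_W|h|^2\le\ell\|1_Wh\|^2+2\int_W|hh'|.$$
Summing over the partition gives $\sum_W\sup_W|h|^2\le C\ell\|h\|^2$. By (9) and Cauchy–Schwarz,
$$\|\xi^2h\|\le CN\|h\|,\qquad\|\xi h\|\le C\sqrt N\|h\|. \tag{10}$$

Write $\Pi=\Pi_1+\Pi_2$, where the multiplier of $\Pi_1$ is the average of the translates of $1_I$ by $-\ell,\dots,\ell$. The convolution kernel of $\Pi_1$ is bounded on $[-\pi,\pi]$ by $C\min\{N,|t|^{-1},(\ell t^2)^{-1}\}$. Its $L^1$ norm is thus at most $C\log L$. For every $u$, (10) gives
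$$\|\xi\,\xi(\cdot-u)h(\cdot-u)\|\le\|\xi^2h(\cdot-u)\|^{1/2}\|\xi^2h\|^{1/2}\le CN\|h\|.$$
Hence $\|\xi\,\Pi_1(\xi h)\|\le CN\log L\,\|h\|$.

The multiplier of $\Pi_2$ is bounded by one and is supported on two sets of $2\ell$ consecutive frequencies. Two applications of (10) give $\|\xi\,\Pi_2(\xi h)\|\le CN\|h\|$.

Now let $h$ be the part of $\phi$ in any block of at most $\ell$ consecutive frequencies. Then
$$\mu^2\|h\|^2=\langle\phi,K^2h\rangle\le\|\xi\,\Pi(\xi h)\|\le CN\log L\,\|h\|.$$
Consequently
$$\|h\|\le C(\log L)/L. \tag{11}$$

*Step 4: a localized near-minimizer.* We average over windows, as in the IMS localization method for Schrödinger operators. Put
$$V=2\|\xi\|_\infty-\xi,\qquad\Lambda=2\|\xi\|_\infty+\mu.$$
Then $V\ge\Lambda/3$ and $\Pi(V\phi)=\Lambda\phi$. Also $\langle V,f^2\rangle\le\Lambda$ for every unit $f\in\mathcal H$.

Let $\chi_u$ be the indicator of the window centered at $u$, and let $f_u=\Pi(\chi_uV\phi)$. The Fourier coefficients $\hat\chi_k$ of $\chi_0$ satisfy $\sum|\hat\chi_k|^2=1/\ell$ and $|\hat\chi_k|\le1/|k|$. Average Parseval's identity over $u$, and keep only the frequencies of $V\phi$ that lie in $I$. This gives
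$$\frac1{2\pi}\int\|f_u\|^2du\ \ge\ \frac{\Lambda^2}{\ell}\Big\{1-\sum_{l\in I}|\phi_l|^2\,\ell\sum_{k\in(I+\mathbb Z)\setminus I}|\hat\chi_{k-l}|^2\Big\}.$$
On the $i$th block of $\ell$ frequencies, counted from the nearer end of $I$, the weight multiplying $|\phi_l|^2$ is at most $C/i$. There are $O(L^2)$ blocks. By (11), the expression in braces is at least $1-\eta$, where
$$\eta=C(\log L)^3/L^2.$$

The average over $u$ of $\langle\chi_uV,\phi^2\rangle$ is $\Lambda/\ell$. So for some $u$,
$$\|f_u\|^2\ge\Lambda(1-\eta)\langle\chi_uV,\phi^2\rangle>0.$$
By Cauchy–Schwarz,
$$\|f_u\|^4=\langle f_u,\chi_uV\phi\rangle^2\le\langle\chi_uV,f_u^2\rangle\langle\chi_uV,\phi^2\rangle.$$
The unit function $f=f_u/\|f_u\|$ therefore satisfies $\langle\chi_uV,f^2\rangle\ge\Lambda(1-\eta)$. For large $N$ this implies
$$\langle(K+\mu)f,f\rangle\le\Lambda\eta,\qquad\langle1-\chi_u,f^2\rangle\le3\eta,\qquad-\langle\chi_u\xi,f^2\rangle\ge\mu/2. \tag{12}$$
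Hölder's inequality, (9), and $\|f^2\|_1=1$ now give
$$\mu/2\le\|\chi_u\xi\|_4\|f^2\|_{4/3}\le C(N^2/\ell)^{1/4}\|f^2\|^{1/2}.$$
Hence
$$\|f^2\|^2\ge cN. \tag{13}$$

*Step 5: the upper bound on $\mu$.* Let $W$ be the union of two adjacent windows of the partition. Let $M_W$ be the supremum of $-\langle\xi,f^2\rangle$ over unit $f\in\mathcal H$ with $\|1_{W^c}f\|^2\le3\eta$. Then $M_W\le\sup_W|\xi|+3\eta\|\xi\|_\infty$, so (8) gives $EM_W\le C\sqrt{N\log L}$. By Borell–TIS,
$$P(M_W>EM_W+\kappa_N\sqrt{2NL})\le1/N.$$
There are $\ell=o(N)$ choices of $W$, and (12) shows that $\mu\le\max_WM_W+\Lambda\eta$ on the event (9). This proves the upper bound.

*Step 6: the gap.* Take the nonrandom number $\delta=C\sqrt{NL}\,\eta$, with $C$ large enough that $\delta\ge\Lambda\eta$ on (9). Suppose that (9) holds and that the two smallest eigenvalues of $K$ differ by at most $\delta$. The span of their eigenfunctions contains a unit $g$ orthogonal to the function $f$ of Step 4.

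The nonnegative form $K+\mu$ has trace at most $2\delta$ on the span of $f$ and $g$. So every unit function $h$ in this span satisfies $-\langle\xi,h^2\rangle\ge\mu-2\delta$. The squares of $f$ and $g$ differ by $f^2-g^2$. The squares of $(f+g)/\sqrt2$ and $(f-g)/\sqrt2$ differ by $2fg$. By (13),
$$\|f^2-g^2\|^2+\|2fg\|^2=\|f^2+g^2\|^2\ge cN.$$
Thus two of the linear forms $\zeta\mapsto-\langle\xi,h^2\rangle$ are at distance at least $c\sqrt N$, and both are within $2\delta$ of the maximum $\mu$. By Lemma 4.1 and (8), the probability of this is at most
$$C\delta\sqrt{NL}/N\le C(\log L)^3/L\longrightarrow0.$$
Since $\delta\ge\mu/L^2$ on (9) for large $N$, the proof is complete. $\square$

**Proof of Theorem 3.2:** Write $D_j=D_{\tau_j}$. By Condition 2,
$$D_j(2x/N)/N=\operatorname{sinc}(x-x_j)+O(1/N) \tag{14}$$
uniformly for $|\mathrm{Re}\,x|\le N\pi/2+R$ and $|\mathrm{Im}\,x|\le R$.

Also $\Gamma\ge c$. Indeed, any subsequence has a further subsequence along which all $x_j-x_k$ converge in $[-\infty,\infty]$. The limit of $\Gamma$ is then block diagonal, and each block is the Gram matrix of distinct exponentials on $[-1,1]$.

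By stationarity, $E\phi(\tau_j)^2=1$. Stationarity and Jensen's inequality, applied to each eigenfunction of $K$, also give
$$E\|K^kD_j\|^2=E\,\mathrm{tr}\,K^{2k}\le N\,E\xi(0)^{2k}\le C_kN^{k+1}. \tag{15}$$

Let $-\mu'$ be the smallest eigenvalue of $T$. Let $h$ be the projection of $\phi$ on the span of the $D_j$. Then $\|h\|^2\le C\sum_j\phi(\tau_j)^2/N=O_P(1/N)$. Since $S(\phi-h)=0$,
$$\langle(T+\mu)(\phi-h),\phi-h\rangle=\langle(K+\mu)h,h\rangle.$$
By the variational principle and (9),
$$0\le\mu-\mu'=O_P(\mu/N). \tag{16}$$

With probability tending to one, Proposition 3.1 now gives $K+\mu'\ge\mu/(2L^2)$ on $\phi^\perp$. In particular $\hat Q$ is not orthogonal to $\phi$, and we normalize it by $\langle\hat Q,\phi\rangle=1$. Let $H$ be the inverse of $K+\mu'$ on $\phi^\perp$, with $H\phi=0$. Applying $H$ to the eigenvalue equation gives
$$\hat Q=\phi-\sum_jb_j\hat Q(\tau_j)\,\mu HD_j/N. \tag{17}$$

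Consider an eigenfunction of $K$ with eigenvalue $\nu$, including $\phi$ itself. Treating $|\nu|\le\mu/4$ and $|\nu|>\mu/4$ separately, we see that $\mu'H-1$ acts on it by a scalar of modulus at most $C|\nu|/\mu+CL^2|\nu|^5/\mu^5$. By (15) and (16),
$$\|\mu HD_j-D_j\|=O_P(\sqrt{N/L}).$$
Every $f\in\mathcal H$ satisfies $|f(2x/N)|\le e^R\sqrt N\|f\|$ for $|\mathrm{Im}\,x|\le R$. Hence, uniformly in the region of (14),
$$\mu(HD_j)(2x/N)/N=\operatorname{sinc}(x-x_j)+O_P(L^{-1/2}). \tag{18}$$

Put $\beta_j=b_j\hat Q(\tau_j)/\rho$, $\Omega=\mathrm{diag}\{\omega(\tau_j)\}$, and $M=B^{-1}+\Gamma$. Note that $\Omega=O_P(1)$ and $\|M^{-1}\|\le C$. Evaluate (17) at the spikes, using (18) and Lemma 3.1. Solving the resulting linear system gives
$$\beta=M^{-1}\Omega\,\big(\sin(x_k-\Theta)\big)_k+O_P(L^{-1/2}).$$

For real $t,u$ we have $|\omega(t)-\omega(u)|\le|\omega(t)\omega(u)|\,|t-u|/2$, and therefore
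$$|\omega(t)-\omega(u)|\,\big|\operatorname{sinc}\{N(t-u)/2+z\}\big|\le C_R|\omega(t)\omega(u)|/N\qquad(|z|\le R). \tag{19}$$
It follows that $M\Omega-\Omega M=O_P(1/N)$, so
$$\beta_j=\omega(\tau_j)\gamma_j+O_P(L^{-1/2}). \tag{20}$$
Insert (18), (20) and Lemma 3.1 into (17). By (19), each $\omega(\tau_j)$ may be replaced by $\omega(t_N)$. Dividing by $\rho\,\omega(t_N)$ and using $|\omega(t_N)|\ge1$ gives (3). $\square$

**Proof of Corollary 3.1:** We may assume $\delta<\pi$. Call a tooth vacant if no zero lies within $\delta/N$ of it. If $t_N$ is at distance at least $N^{-1/2}$ from the spikes, the sum in (3) is $o_P(1)$. A sign change then shows that the tooth nearest to $t_N$ is vacant with probability tending to zero.

The sequence $t_N$ is arbitrary, so the convergence is uniform over such points. Integrating over the circle shows that the expected fraction of vacant teeth tends to zero. There are $N$ teeth and $N-1$ zeros, and the neighborhoods of the teeth are disjoint. The result follows. $\square$

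**Proof of Theorem 3.3:** We first show that
$$\mathrm{Im}(v_j\bar u_j)=1. \tag{21}$$
Let $X=\mathrm{diag}(x_j)$. The entries of $X\Gamma-\Gamma X$ are $\mathrm{Im}(e^{ix_j}e^{-ix_k})$. Multiplying by $\Gamma^{-1}$ on both sides gives
$$\mathrm{Im}(u_k\bar u_j)=(x_j-x_k)(\Gamma^{-1})_{jk}.$$
Since $\cos x-x\operatorname{sinc}'x=\operatorname{sinc}x$,
$$\mathrm{Im}(v_j\bar u_j)=\sum_k(\Gamma^{-1})_{jk}\{\cos(x_j-x_k)-(x_j-x_k)\operatorname{sinc}'(x_j-x_k)\}=(\Gamma^{-1}\Gamma)_{jj}=1.$$
The $u_j$ and $v_j$ are bounded, so (21) also gives $|v_j|\asymp1$.

By Proposition 3.1, $b\to\infty$ in probability. Hence $\gamma_j=\mathrm{Im}(e^{-i\Theta}u_j)+O_P(1/b)$. Put $r_N=L^{-1/2}+1/b$ and
$$F(x)=\hat Q(2x/N)/\{\rho\,\omega(\tau_j)\}.$$
From (20), and from (3) together with Cauchy's estimates,
$$b_jF(x_j)=\mathrm{Im}(e^{-i\Theta}u_j)+O_P(r_N),\qquad F'(x_j)=\mathrm{Im}(e^{-i\Theta}v_j)+O_P(r_N).$$
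Moreover $F''=O_P(1)$ uniformly on $|x-x_j|\le1$.

Since $\Theta$ is uniform and $|v_j|\asymp1$, we have $1/F'(x_j)=O_P(1)$. By Taylor's formula, the zero of $F$ nearest to $x_j$ is $x_j-F(x_j)/F'(x_j)+O_P(b_j^{-2})$. Therefore
$$\frac{Nb_j}{2}(\hat\tau_j-\tau_j)=-\frac{\mathrm{Im}(e^{-i\Theta}u_j)}{\mathrm{Im}(e^{-i\Theta}v_j)}+O_P(r_N).$$
By (21), $u_j=v_j\{\mathrm{Re}(u_j/v_j)-i/|v_j|^2\}$. Substitution gives (4).

For isolated spikes, $u_j=e^{ix_j}+o(1)$ and $v_j=ie^{ix_j}+o(1)$. Then (5) follows from Proposition 3.1. $\square$

**Proof of Corollary 3.2:** Here $1/b=O_P(N^{-1/2})$, $u_j=e^{ix_j}+O(1/N)$, and $v_j=ie^{ix_j}+O(1/N)$. Since $1/\cos(\Theta-x_j)=O_P(1)$, formula (4) becomes
$$\hat\tau_j-\tau_j=\frac{2\varepsilon\mu}{a_jN^2}\{\tan(\Theta-x_j)+O_P(L^{-1/2})\}.$$
Theorem 3.2, applied at the chosen fixed point with $R=2$, gives $N\theta/2=\Theta+O_P(L^{-1/2})$ modulo $\pi$. Also $N\hat\tau_j/2=x_j+O_P(1/b)$. So the tangent in the correction is $\tan(\Theta-x_j)+O_P(L^{-1/2})$.

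The estimates of order $p$ are smooth in the moments near the true values, and so have errors $O_P(\varepsilon)$. Together with $\hat A_0=A_0-\varepsilon\mu'$ and (16), this gives
$$(\check A_0-\hat A_0)/\check a_j=(\varepsilon\mu/a_j)\{1+O_P(L^{-1/2})\}.$$
Subtracting, we obtain
$$\tilde\tau_j-\tau_j=O_P(\varepsilon\mu N^{-2}L^{-1/2})=O_P(\varepsilon N^{-3/2}).\qquad\square$$
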